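# How Iterative Multiplicative Filters Label Missing Pixels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplicative labeling filter of Bergmann, Fitschen, Persch and Steidl keeps all label probabilities above a floor $\varepsilon$ and treats pixels without data as undecided. We determine which labels it writes into the gaps. We work on $\mathbb Z^d$ with $K$ labels, $\varepsilon\le(5K^2)^{-1}$, and a finite symmetric window that has positive central weight and connects the grid. A pixel permanently takes the label of the known pixel that is nearest in an explicit travel time, provided that this known pixel has a clear preference and leads its rivals sufficiently. For boundedly many rivals a bounded lead suffices, uniformly in the distances, in $K$ and in $\varepsilon$. For known pixels at spacing $R\to\infty$, the outcome away from ties is governed by $\ell\approx\log\log(1/\varepsilon)$. It is a nearest neighbor rule for $\ell\ll R^2$, a Gaussian kernel vote for $\ell$ of order $R^2$, and a global vote beyond. For $\ell\ll R$ the relevant distance is a norm determined by the window, and for $d\ge2$ no window makes this norm Euclidean.

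## 1 Introduction

Labeling an image means choosing one of $K$ prototypes for each pixel. Bergmann, Fitschen, Persch and Steidl [4], simplifying a scheme of Åström, Petra, Schmitzer and Schnörr [2], attach a probability vector to each pixel. They multiply it repeatedly by the geometric mean of its neighbors and keep all entries above a floor $\varepsilon$. They also run this filter on incomplete data, including a color image with 95% of its pixels removed. All distances at a missing pixel are set to zero, and the gaps are filled convincingly.

Which interpolation rule is the filter applying? The algorithm does not specify one, and the existing theory does not reveal it. For $\varepsilon=0$, all pixels of a finite connected grid generically receive the same label [4, Corollary 2.6]. The role of $\varepsilon>0$ is left open in [4]. Zern, Zeilmann and Schnörr [19] prove convergence and stability for the assignment flow and for a different discretization of it. We know of no result that predicts, for any of these methods, the labeling produced from incomplete data.

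We answer the question for translation invariant windows. Each known pixel emits a front into the undecided region. The first front to arrive at a pixel decides its label, and the grid then prevents any revision. Theorem 2.4 makes this precise with a travel time that is accurate up to a bounded error. The floor enters only through $\ell\approx\log\log(1/\varepsilon)$. For known pixels at a large spacing $R$, we obtain the following rules away from ties.

| Floor | Rule |
|---|---|
| $\ell\ll R$ | nearest neighbor in a norm determined by the window |
| $\ell\asymp R$ | nearest neighbor for an intermediate convex cost |
| $R\ll\ell\ll R^2$ | nearest neighbor in a Euclidean norm |
| $\ell\asymp R^2$ | Gaussian kernel vote |
| $\ell\gg R^2$ | one vote over all known pixels |

Thus the numerical safeguard $\varepsilon$ acts as a bandwidth, and the collapse found in [4] is the last of five regimes.

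For two labels the filter is a brain-state-in-a-box iteration [1]. For more labels we bound it by scalar recursions of Fisher–KPP type. Spreading shapes of such recursions go back to Weinberger [18], and the logarithmic delay of fronts to Bramson [8] and Gärtner [11]. The closest results on this delay are those of Shabani [17] for periodic media, of Blanchet and Zhang [7] for non-lattice branching random walks, and of Besse et al. [5] and Hu [14] for lattice equations. They concern a fixed initial state. Mytnik, Roquejoffre and Ryzhik [16] find the eventual shift for small data on the line.

We need a single estimate for all directions, distances and amplitudes, so we prove one. Its proof combines logarithmically shifted barriers, as in [13], with the backward martingale known from the ballot theorem [10]. The mechanism of the kernel regime, linear smoothing followed by rapid saturation, also occurs for the Allen–Cahn equation [12].

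Section 2 recalls the algorithm and derives the labeling rules. Section 3 treats the dependence on $\varepsilon$ and its effect on noisy samples. Section 4 compares the filter with Euclidean nearest neighbor labeling, and Section 5 lists open points.

## 2 Multiplicative Filtering with Missing Pixels

### 2.1 Basic Algorithm

A *window* is a probability vector $\rho$ on $\mathbb Z^d$ whose support $\mathcal N$ is finite and generates $\mathbb Z^d$, and which satisfies $\rho_n=\rho_{-n}$ and $\rho_0>0$. We set
$$b:=\delta_0+\rho,\qquad Bu:=b*u,\qquad g_r:=B^r\delta_0,\qquad \chi:=1+\rho_0 ,$$
where $\delta_j$ is the indicator function of pixel $j$. The initial smoothing uses any finitely supported probability vector $\alpha$.

Let $\mathcal V\subseteq\mathbb Z^d$ be the set of known pixels. Each $j\in\mathcal V$ carries the vector $\mathcal D_j\in[0,D]^K$ of its distances to the $K\ge2$ prototypes. As in [4], $\mathcal D_j:=0$ for $j\notin\mathcal V$.

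> **Algorithm 1** ([4]). Let $W_i^{(0)}$ be the probability vector proportional to $\exp(-(\alpha*\mathcal D)_i)$. For $r=0,1,\dots$ and all pixels $i$, compute
>
> 1. $U_i=W_i^{(r)}\circ\prod_{n\in\mathcal N}\big(W^{(r)}_{i-n}\big)^{\rho_n}$,
> 2. $W^{(r+1)}_{i,k}=\max\{\varepsilon,\lambda_iU_{i,k}\}$, where $\lambda_i>0$ makes these entries sum to one.

Products and powers are componentwise. Step 2 is the Kullback–Leibler projection of [4, Lemma 2.9]. If $\rho$ and $\alpha$ are invariant under coordinate reflections, a finite image with mirrored boundary is covered by passing to its mirrored extension.

Throughout we assume $0<\varepsilon\le(5K^2)^{-1}$ and put
$$L:=\log\frac{1-(K-1)\varepsilon}{\varepsilon},\qquad \ell:=\log L\ge1 .$$
Unless stated otherwise, constants $c,C>0$ depend only on $\rho$.

We say that pixel $i$ *settles on label $k$ by time $t$* if $W^{(r)}_{i,l}=\varepsilon$ for all $l\ne k$ and all $r\ge t$. For a fixed label $k$, define the margin
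$$m^{(r)}_i:=\log W^{(r)}_{i,k}-\max_{l\ne k}\log W^{(r)}_{i,l}.$$
Let $\operatorname{clip}$ denote the projection of $\mathbb R$ onto $[-L,L]$.

**Lemma 2.1.**

i) We have $m^{(r+1)}\ge\operatorname{clip}(Bm^{(r)})$.

ii) Let $0<\eta\le\frac12$. If $m^{(r)}\ge\eta L$ on the ball of radius $C\log(1/\eta)$ around $i$, then $i$ settles on $k$ by time $r+\lceil\log_2(1/\eta)\rceil$.

*Proof.* i) After Step 2 all entries lie in $[\varepsilon,1-(K-1)\varepsilon]$. So $|m_i|\le L$, and $m_i=L$ exactly when all entries other than the $k$-th equal $\varepsilon$.

Let $l\neq k$ maximize $U_{i,l}$. Step 1 gives $\log(U_{i,k}/U_{i,l})\ge(Bm^{(r)})_i$. If $W^{(r+1)}_{i,l}>\varepsilon$, then Step 2 does not decrease this ratio. Otherwise $m_i^{(r+1)}=L$.

ii) Let $\mathcal N^+$ contain one element of each pair $\pm n\in\mathcal N\setminus\{0\}$, and put
$$Z:=\Big\{\sum_{n\in J}n:\ J\subseteq\mathcal N^+\Big\}\ni0 .$$
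By i), a positive lower bound for $m$ on a ball doubles in each step until it reaches $L$, while the radius shrinks by a constant. After $\lceil\log_2(1/\eta)\rceil$ steps we therefore have $m=L$ on $i+Z$.

For $z\in Z$ and $n\in\mathcal N^+$, one of the points $z\pm n$ belongs to $Z$. The margins at $i+z+n$ and $i+z-n$ thus have a nonnegative sum. Hence $Bm\ge L$ on $i+Z$, and $m=L$ persists there. ∎

### 2.2 Travel Time of a Single Pixel

For $\theta,v,x\in\mathbb R^d$ and $a\ge0$, define
$$\Lambda(\theta):=\log\sum_nb_ne^{\langle\theta,n\rangle},\qquad h(v):=\inf_\theta\big(\Lambda(\theta)-\langle\theta,v\rangle\big),\qquad \tau(x,a):=\sup_\theta\frac{\langle\theta,x\rangle+a}{\Lambda(\theta)}.$$
The function $\Lambda$ is even and strictly convex, with minimum $\Lambda(0)=\log2$. We use the two norms
$$\|x\|_\rho:=\tau(x,0),\qquad |x|_\Sigma^2:=\langle x,\Sigma^{-1}x\rangle,\quad\Sigma:=\sum_n\rho_nnn^{\mathrm T}.$$
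The *travel time* is
$$T(x):=\tau\big(x,\beta(\ell+|x|)\big),\qquad\beta(s):=\ell-\log\ell+\frac{d+2}2\log s. \tag{1}$$

The gradient $\nabla\Lambda$ maps $\mathbb R^d$ analytically and diffeomorphically onto the interior of $\operatorname{conv}\mathcal N$. Let $v\mapsto\theta(v)$ be its inverse. On this interior, $h$ is analytic and concave, the infimum is attained only at $\theta(v)$, and $\nabla h=-\theta$. Moreover, $h(v)=\log2-|v|^2_\Sigma+O(|v|^4)$ near $0$.

**Lemma 2.2.**

i) The set $\mathcal K:=\{h\ge-\frac12\}$ is a compact subset of the interior of $\operatorname{conv}\mathcal N$.

ii) For $(x,a)\ne(0,0)$, the number $\tau=\tau(x,a)$ is the unique solution of $\tau h(x/\tau)=a$, and the supremum is attained at $\theta(x/\tau)$. The function $\tau$ is convex, positively homogeneous and Lipschitz. Away from the origin it is smooth, with $\partial_a\tau=1/\Lambda(\theta(x/\tau))$.

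iii) For $v\in\mathcal K$, $\theta=\theta(v)$, $r\ge1$ and $z\in\mathbb Z^d$,
$$g_r(z)\le Cr^{-d/2}e^{r\Lambda(\theta)-\langle\theta,z\rangle}.$$
The reverse inequality holds with $c$ in place of $C$ if $|z-rv|\le M$ and $r$ exceeds a threshold depending on $M$ and $\rho$.

*Proof.* i) The function $h$ is upper semicontinuous and equals $-\infty$ outside $\operatorname{conv}\mathcal N$. A facet of $\operatorname{conv}\mathcal N$ contains neither $0$ nor a pair $\pm n$, so its total $b$-weight is at most $\frac12$. Sending $\theta$ to infinity along the outer normal gives $h\le-\log2<-\frac12$ on the facet.

ii) For $x/t\in\mathcal K$, the function $t\mapsto th(x/t)$ has derivative $\Lambda(\theta(x/t))\ge\log2$. It tends to infinity with $t$, and it is negative when $x/t\in\partial\mathcal K$. So it takes the value $a$ exactly once (the case $x=0$ is trivial).

At this $t$ we have $t\Lambda(\theta)\ge\langle\theta,x\rangle+a$ for all $\theta$, with equality at $\theta(x/t)$. Thus $t=\tau(x,a)$. The remaining claims follow from the implicit function theorem and the fact that $\tau$ is a supremum of linear functions with bounded coefficients.

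iii) We have $g_r(z)=e^{r\Lambda(\theta)-\langle\theta,z\rangle}p_r^\theta(z)$, where $p^\theta_r$ is the $r$-step law of the random walk with step probabilities $b_ne^{\langle\theta,n\rangle-\Lambda(\theta)}$. This walk is aperiodic and has mean $v$.

By the local limit theorem [6, §22], $p^\theta_r$ differs by $o(r^{-d/2})$, uniformly in $z$, from the Gaussian density with the same mean and covariance. The error is also uniform in $v\in\mathcal K$, since the step laws form a compact family with common support. ∎

In particular, uniformly in $\varepsilon$, the function $T$ is Lipschitz and
$$c(\ell+|x|)\le T(x)\le C(\ell+|x|),\qquad T(x)\ge\ell/\log2. \tag{2}$$
The next result explains definition (1).

**Proposition 2.3.** Let $\phi_0:=\delta_0$ and $\phi_{r+1}:=\min\{L,B\phi_r\}$. Let $\sigma(x)$ be the first $r$ with $\phi_r(x)=L$. Then $|\sigma(x)-T(x)|\le C$ for all $x\in\mathbb Z^d$. Consequently,
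$$\phi_r(x)=L\ \text{ for } r\ge T(x)+C,\qquad\phi_r(x)\le CL\chi^{\,r-T(x)}\ \text{ for all }r. \tag{3}$$

*Proof.* Since $B\phi_r\ge\chi\phi_r$, each value grows at least by the factor $\chi$ per step until it reaches $L$, where it stays. So (3) follows from the first assertion. If $T(x)$ is bounded, then so are $\ell$, $|x|$ and $\sigma(x)$. We may therefore assume that $T(x)$ is large.

**Step 1: A backward chain.** Consider only points with $g_r(z)>0$, and put $f_r:=\phi_r/g_r\le1$. Given $(r,z)$, choose $n$ at random with probability $q_n:=b_ng_{r-1}(z-n)/g_r(z)$. Then
$$f_r(z)=\min\{L/g_r(z),\ \mathbb Ef_{r-1}(z-n)\}. \tag{4}$$
The law $q$ is that of the last step of the walk with step law $b/2$, conditioned to be at $z$ at time $r$. The steps are exchangeable, so $\mathbb En=v:=z/r$.

A prime will indicate evaluation at $(r-1,z-n)$. We obtain
$$v'-v=\frac{v-n}{r-1},\qquad\mathbb E(v'-v)=0,\qquad|v'-v|\le C/r. \tag{5}$$

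Let $r_0:=\lceil\ell\rceil+21$. For $s\ge r_0$ we have $\beta(s)-\frac{d+2}2\ge\ell$. Hence, for $r>r_0$,
$$\omega_r:=\frac{\beta(r-1)}{r-1}-\frac{\beta(r)}r=\int_{r-1}^r\frac{\beta(s)-\frac{d+2}2}{s^2}\,ds\in\Big[\frac\ell{r^2},\ \frac{C(\ell+\log r)}{r^2}\Big]. \tag{6}$$
We will repeatedly use the identity $r^{-d/2}e^{\beta(r)}=Lr/\ell$.

**Step 2: Lower barrier.** Fix $\theta\in\theta(\mathcal K)$ and let $\tilde y:=\beta(r)/r-\Lambda(\theta)+\langle\theta,v\rangle$. We claim that, for small constants $c_1,\kappa>0$,
$$f_r(z)\ge c_1\big(1-e^{-\kappa\ell\tilde y}\big)_+\qquad(r\ge r_0). \tag{7}$$
For $r\le r_0$ we have $2^{-22}g_r\le2^\ell\le L$, so $\phi_r\ge2^{-22}g_r$. This proves (7) for $r=r_0$.

For the induction step we check both entries of the minimum in (4). By Lemma 2.2 iii), $g_r(z)\le CL(r/\ell)e^{-r\tilde y}$. For $\tilde y>0$, the right side of (7) multiplied by $g_r(z)$ is thus at most $Cc_1\kappa L\,r\tilde ye^{-r\tilde y}\le L$.

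Further, $\tilde y'-\tilde y=\omega_r+\langle\theta,v'-v\rangle$. Hoeffding's lemma with (5) and (6) gives, for small $\kappa$,
$$\mathbb Ee^{-\kappa\ell(\tilde y'-\tilde y)}\le\exp\big((-\kappa+C\kappa^2)\ell^2/r^2\big)\le1 .$$
Therefore $\mathbb E(1-e^{-\kappa\ell\tilde y'})_+\ge(1-e^{-\kappa\ell\tilde y})_+$, and (7) follows.

**Step 3: Upper barrier.** Now let $y:=\beta(r)/r-h(v)$ and $\xi:=ry$. Define
$$\psi_r(s):=(2-r^{-1/8})s+\sqrt{s/r},\qquad F_r(z):=1-\exp\big(-A\ell\,\psi_r(\max\{y,1/r\})\big).$$
For $s\ge1/r$ we have $s\le\psi_r(s)\le3s$, and the slope of $\psi_r$ lies in $[1,3]$. We will choose $A\ge1$ and then a large $N$, both depending only on $\rho$. Put $r_1:=\lceil N\ell\rceil$.

Suppose that $r>r_1$ and $0<y<\frac14$. For large $N$ we have $\beta(r)/r\le\frac14$, so $|h(v)|\le\frac14$. Hence $|\theta(v)|\ge c$, and the segment $[v,v']$ lies in $\mathcal K$.

Lemma 2.2 iii) gives $q_n\ge c$ for all $n\in\mathcal N$. So $\langle\theta(v),n\rangle$ has variance at least $c$. By Taylor's formula,
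$$X:=y'-y=\omega_r+\langle\theta(v),v'-v\rangle+O(r^{-2}).$$
Together with (5) and (6), this yields
$$|X|\le C_2/r,\qquad\mathbb EX\le C(\ell+\log r)/r^2,\qquad\mathbb EX^2\ge c/r^2. \tag{8}$$

Assume in addition that $\xi>\xi_0:=\max\{2C_2,4\}$. Then $y'\in[y/2,2y]$ and $y/2\ge1/(r-1)$. On $[y/2,2y]$, the second derivative of $\psi_{r-1}$ is at most $-cr\xi^{-3/2}$. Moreover,
$$\psi_{r-1}(y)-\psi_r(y)\le r^{-2}\big(\sqrt\xi-\tfrac18r^{-1/8}\xi\big),\qquad|\psi_{r-1}(y)-\psi_r(y)|\le Cr^{-9/8}.$$
Let $\Gamma:=\psi_{r-1}(y')-\psi_r(y)$. From (8) we get $|\Gamma|\le C/r$, $\mathbb E\Gamma^2\ge c/r^2$, and
$$r^2\,\mathbb E\Gamma\le C\ell+\Big[C\log r+\sqrt\xi-cr\xi^{-3/2}-\tfrac18r^{-1/8}\xi\Big].$$
The bracket is negative for large $r$. If $\xi\le r^{1/3}$, this follows from $r\xi^{-3/2}\ge r^{1/2}$. If $\xi\ge r^{1/3}$, it follows from $r^{-1/8}\xi\ge r^{1/24}\sqrt\xi$. Thus $\mathbb E\Gamma\le C\ell/r^2$.

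These constants do not depend on $A$ or $N$, once $N$ is large. If $N$ is also large compared with $A$, then $|A\ell\Gamma|\le1$. Since $e^{-t}\ge1-t+t^2/3$ for $|t|\le1$, we obtain
$$\mathbb Ee^{-A\ell\Gamma}\ge1+(cA^2-CA)\ell^2/r^2\ge1$$
for large $A$. We have shown that
$$\mathbb EF_{r-1}(z-n)\le F_r(z)\qquad\text{if }r>r_1,\ \xi>\xi_0,\ y<\tfrac14. \tag{9}$$

In the remaining cases with $r\ge r_1$ we bound $f_r$ directly. Note that $F_r\ge\ell/(2r)$ always holds.

- If $r=r_1$ or $y\ge\frac14$, then $F_r\ge c$, so $f_r\le1\le CF_r$.
- If $\xi\le\xi_0$, then $v\in\mathcal K$. Lemma 2.2 iii) gives $g_r(z)\ge cL(r/\ell)e^{-\xi_0}$, so $f_r\le L/g_r\le CF_r$.

By (4), (9) and induction, $f_r\le CF_r$ for all $r\ge r_1$. For $r<r_1$ we have $f_r\le1\le N\ell/r$. Altogether,
$$f_r(z)\le C\,\frac\ell r\max\{\xi,1\}\qquad(r\ge1). \tag{10}$$

**Step 4: Conclusion.** Write $T=T(x)$ and $\theta=\theta(x/T)$. Let $r:=\lfloor T\rfloor-M$ for a large integer $M$. If $T$ is large enough in terms of $M$, then $r\ge\max\{T/2,r_0\}$ by (2), and $x/r\in\mathcal K$. By Lemma 2.2 ii), at the point $(r,x)$ we have
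$$r\tilde y=\beta(r)-\beta(\ell+|x|)+(T-r)\Lambda(\theta).$$
By (2), this lies between $M\log2-C$ and $C(M+1)$. Also $\xi\ge r\tilde y$.

Lemma 2.2 iii) with $v=x/r$, combined with (10), gives $\phi_r(x)\le CL\xi e^{-\xi}$. We fix $M$ so large that this is less than $L$ and that $r\tilde y\ge1$. Then $\sigma(x)>r$.

On the other hand, $|x-r\,x/T|\le C(M+1)$. So Lemma 2.2 iii) with $v=x/T$ gives $g_r(x)\ge cLr/\ell$, while (7) gives $f_r(x)\ge c\ell/r$. Hence $\phi_r(x)\ge cL$, and $\sigma(x)\le r+C$. ∎

### 2.3 Labeling Rules

The *preference* of a known pixel $j$ for label $k$ is
$$\mu_k(j):=\min_{l\ne k}\mathcal D_{j,l}-\mathcal D_{j,k}.$$
The *rivals* of $k$ are the elements of $\mathcal V_k^-:=\{j\in\mathcal V:\mu_k(j)<0\}$. We can now state the main result.

**Theorem 2.4.** For every $\gamma>0$ there are constants $c_*,C_*>0$, depending only on $\rho,\alpha,D,\gamma$, with the following property. Let $i\in\mathbb Z^d$, and let $j\in\mathcal V$ satisfy $\mu_k(j)\ge\gamma$. If
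$$\sum_{j'\in\mathcal V_k^-}\chi^{\,T(i-j)-T(i-j')}\le c_*, \tag{11}$$
then pixel $i$ settles on label $k$ by time $T(i-j)+C_*$.

*Proof.* Here constants may depend on $\rho,\alpha,D,\gamma$. Pick $n_0$ with $\alpha_{n_0}>0$, and put $\eta:=\min\{1,\gamma\alpha_{n_0}\}$. Define
$$u_r:=\eta\,\phi_r(\cdot-j-n_0),\qquad w_r:=\max\{2,D\}\sum_{j'\in\mathcal V_k^-}\ \sum_{n\in\operatorname{supp}\alpha}\phi_r(\cdot-j'-n).$$
At each pixel the sum is finite.

Clearly $u_{r+1}\le\min\{L,Bu_r\}$. We also have $w_{r+1}\ge\min\{2L,Bw_r\}$. Indeed, either some summand has reached $L$, or all summands are updated linearly.

The initialization gives $m^{(0)}\ge u_0-w_0$. For $s,t\ge0$ we have
$$\operatorname{clip}(s-t)\ge\min\{L,s\}-\min\{2L,t\},$$
as one checks separately for $t\ge2L$ and $t<2L$. Lemma 2.1 i) and induction now give
$$m^{(r)}\ge u_r-w_r\qquad\text{for all }r.$$

Let $\mathcal B$ be the ball around $i$ that Lemma 2.1 ii) requires for the value $\eta/2$. Its radius is bounded and $T$ is Lipschitz. By (3) there is an $r\le T(i-j)+C$ with $u_r=\eta L$ on $\mathcal B$. By (3) and (11), at the same time
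$$w_r\le CL\sum_{j'\in\mathcal V_k^-}\chi^{\,T(i-j)-T(i-j')}\le Cc_*L\qquad\text{on }\mathcal B.$$
For small $c_*$ this gives $m^{(r)}\ge\eta L/2$ on $\mathcal B$, and Lemma 2.1 ii) applies. ∎

**Remark 2.5.** With at most $N$ rivals, (11) holds as soon as each rival's travel time exceeds $T(i-j)$ by $C\log(2+N)$. For two known pixels that prefer different labels, the theorem therefore decides every pixel whose two travel times differ by more than a constant.

For an arbitrary set of rivals, a lead of $C\log(2+T(i-j))$ suffices, because at most $Ct^d$ grid points satisfy $T\le t$. In both statements $C$ depends only on $\rho,\alpha,D,\gamma$.

When many known pixels have almost the same travel time, their distance vectors are averaged before any front forms.

**Theorem 2.6.** Suppose that $L\ge2D$, and set
$$r_*:=\Big\lfloor\log_2\frac L{2D}\Big\rfloor,\qquad\bar{\mathcal D}:=2^{-r_*}g_{r_*}*\alpha*\mathcal D .$$
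Let $0<\eta\le D$. If $\bar{\mathcal D}_{i',l}-\bar{\mathcal D}_{i',k}\ge\eta$ for all $l\ne k$ and all $|i'-i|\le C\log(4D/\eta)$, then pixel $i$ settles on $k$.

*Proof.* For $r\le r_*$, the entries of $B^r(\alpha*\mathcal D)$ lie in $[0,L/2]$. Since $\varepsilon\le K^{-2}$, we have $e^{-L/2}/K\ge\varepsilon$. By induction, the floor is inactive up to time $r_*$. So $W_{i'}^{(r_*)}$ is proportional to $\exp(-2^{r_*}\bar{\mathcal D}_{i'})$. Thus $m^{(r_*)}\ge L\eta/(4D)$ on the given ball, and Lemma 2.1 ii) applies. ∎

## 3 The Role of ε

In this section $K$, $D$, $\rho$ and $\alpha$ are fixed, while $\varepsilon$ may depend on the spacing $R$ of the known pixels. Put $E(x):=T(x)-T(0)$.

**Lemma 3.1.**

i) We have $E(x)\ge c|x|^2/(|x|+\ell)$.

ii) Let $R\to\infty$ with $\ell/R^2\to0$ and $\ell/R\to\nu\in[0,\infty]$. Then $S:=R^2/(R+\ell)\to\infty$, and $E(Rx)/S\to\Phi_\nu(x)$ locally uniformly, where
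$$\Phi_\nu(x):=(1+\nu)\big(\tau(x,\nu)-\tau(0,\nu)\big)\quad(\nu<\infty),\qquad\Phi_\infty(x):=|x|_\Sigma^2 .$$

*Proof.* Solving $\tau h(x/\tau)=1$ near $x=0$ gives
$$\tau(x,1)-\tau(0,1)=|x|_\Sigma^2+O(|x|^4). \tag{12}$$
By convexity, the left side is at least $c|x|^2/(1+|x|)$ for all $x$. Assertion i) follows by homogeneity, since $\tau$ increases in $a$ and $\ell\le\beta(\ell)\le C\ell$.

For $\nu<\infty$, assertion ii) follows from homogeneity and $\beta(\ell+R|x|)/R\to\nu$. For $\nu=\infty$, use (12) together with $\beta(\ell)/\ell\to1$ and $\beta(\ell+R|x|)-\beta(\ell)=O(R/\ell)$. ∎

**Corollary 3.2.** Let $Y\subset\mathbb R^d$ be finite and nonempty. Suppose that each $y\in Y$ has a distance vector $\mathcal D_y$ with a unique smallest entry, at index $k(y)$. Let the known pixels be the points $\lfloor Ry\rfloor$, carrying these vectors, and fix $x\in\mathbb R^d$. For all large $R$, the pixel $\lfloor Rx\rfloor$ settles on the following label, provided that the minimizer in question is unique.

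i) If $\ell/R\to\nu\in[0,\infty)$, the label is $k(y)$, where $y$ minimizes $\tau(x-y,\nu)$. For $\nu=0$ this cost is $\|x-y\|_\rho$.

ii) If $\ell/R\to\infty$ and $\ell/R^2\to0$, the label is $k(y)$, where $y$ minimizes $|x-y|_\Sigma$.

iii) If $\ell/R^2\to\nu\in(0,\infty]$, the label is the $k$ that minimizes
$$\sum_{y\in Y}2^{-|x-y|_\Sigma^2/\nu}\,\mathcal D_{y,k}.$$

*Proof.* In cases i) and ii), Lemma 3.1 shows that each of the finitely many terms in (11) tends to zero.

In case iii), $r_*=\ell/\log2+O(1)$. The local limit theorem gives, uniformly in $z$,
$$r_*^{d/2}\,2^{-r_*}g_{r_*}(z)=c\,e^{-|z|_\Sigma^2/r_*}+o(1).$$
So $r_*^{d/2}\bar{\mathcal D}_{i',k}$ converges to $c$ times the stated sum, uniformly for $i'$ within distance $O(\log\ell)$ of $Rx$. Apply Theorem 2.6 with $\eta$ a small multiple of $\ell^{-d/2}$. ∎

For $\nu=\infty$ in iii), all weights equal one. This is the label selected for $\varepsilon=0$ in [4, Corollary 2.6].

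Nearest neighbor rules are known to inherit the noise of their samples [9]. The next result locates the floor at which the filter stops doing so.

**Corollary 3.3.** Let each pixel be known independently with probability $p\to0$. Let the known pixels carry independent classes $k_j$ with a fixed law $\pi$, where $\pi_1>\pi_l$ for $l\ne1$. Put $\mathcal D_{j,k}:=0$ for $k=k_j$ and $\mathcal D_{j,k}:=1$ otherwise.

i) If $p\,\ell^{d/2}\to0$, the probability that the origin settles on $k$ tends to $\pi_k$.

ii) If $p\,\ell^{d/2}\to\infty$, the probability that the origin settles on $1$ tends to one.

*Proof.* i) Let $R:=p^{-1/d}$, so that $\ell/R^2\to0$. Passing to subsequences, we may assume $\ell/R\to\nu\in[0,\infty]$. Let $j$ minimize $E$ over $\mathcal V$, with ties broken by a fixed rule. Then $k_j$ has law $\pi$. By Theorem 2.4, it suffices to show that
$$\sum_{j'\in\mathcal V\setminus\{j\}}\chi^{E(j)-E(j')}\to0\quad\text{in probability}.$$

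The set $\mathcal V/R$ converges in law to a Poisson process of unit intensity. The function $\Phi_\nu$ increases strictly and unboundedly along rays, so it almost surely has a unique minimizer on this process. By Lemma 3.1, $E(j)/S$ and $|j|/R$ are tight. Moreover, for every fixed $M$, the terms with $|j'|\le MR$ contribute $o(1)$ in probability.

For $|j'|\ge R$, Lemma 3.1 i) gives $E(j')\ge cS|j'|/R$. On the event $E(j)\le M_0S$, the remaining terms thus have expected sum at most
$$R^{-d}\sum_{|z|>MR}\chi^{S(M_0-c|z|/R)} .$$
This tends to zero if $M\ge\max\{1,2M_0/c\}$. Since $M_0$ is arbitrary, the claim follows.

ii) The probability kernel $G:=2^{-r_*}g_{r_*}*\alpha$ satisfies
$$\max G\le C\ell^{-d/2},\qquad\|G-G(\cdot-i)\|_1\le C|i|\ell^{-1/2};$$
for the second bound see [15, Proposition 2.4.1]. Fix $l\ne1$ and put $X_i:=\bar{\mathcal D}_{i,l}-\bar{\mathcal D}_{i,1}$. Then $X_0$ has mean $p(\pi_1-\pi_l)$ and variance at most $Cp\ell^{-d/2}=o(p^2)$. Also $\mathbb E|X_i-X_0|\le Cp|i|\ell^{-1/2}$.

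Since $\log(1/p)=O(\log\ell)$, the sum of the last bound over a ball of radius $O(\log(1/p))$ is $o(p)$. With probability tending to one, Theorem 2.6 therefore applies with $\eta=\frac p2\min_{l\ne1}(\pi_1-\pi_l)$. ∎

## 4 Relation to Euclidean Nearest Neighbor Labeling

In practice $\varepsilon$ is fixed. Let $\mathcal S:=\{h=0\}$ be the unit sphere of $\|\cdot\|_\rho$. Taylor expansion of $\tau$ in its second argument, using Lemma 2.2 ii) and homogeneity, gives
$$T(Rv)=R+\frac{d+2}{2\Lambda(\theta(v))}\log R+O(1),\qquad v\in\mathcal S,\quad R\to\infty. \tag{13}$$
One might hope that a well-chosen window, such as a truncated Gaussian, removes the dependence on direction. This fails for both terms of (13).

We use a theorem of Ax [3]. Let $\theta_1,\dots,\theta_d$ be germs of analytic functions of several variables that are linearly independent over $\mathbb Q$ modulo constants. Then the field $\mathbb C(\theta,e^\theta)$, generated by these functions and their exponentials, has transcendence degree over $\mathbb C$ at least $d$ plus the rank of their Jacobian.

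**Theorem 4.1.** Let $d\ge2$. For every window the following holds.

i) The sphere $\mathcal S$ is contained in no algebraic hypersurface. In particular, it is not an ellipsoid.

ii) The function $v\mapsto\Lambda(\theta(v))$ is not constant on $\mathcal S$.

*Proof.* Both $\mathcal S$ and $\theta(\mathcal S)$ are connected analytic hypersurfaces that bound bounded open sets. By analyticity, no open piece of $\theta(\mathcal S)$ lies in a hyperplane. Regard $\theta_1,\dots,\theta_d$ as germs at any point of $\mathcal S$. Their Jacobian has rank $d-1$, so Ax's theorem gives
$$\operatorname{trdeg}\mathbb C(\theta,e^\theta)\ge2d-1. \tag{14}$$
The components of $v=\nabla\Lambda(\theta)$ are rational functions of $e^{\theta_1},\dots,e^{\theta_d}$. On $\mathcal S$, the vector $\theta=-\nabla h$ is normal to $\mathcal S$, and $\Lambda(\theta)=\langle\theta,v\rangle$.

i) Suppose that a nonzero real polynomial $P$ vanishes on $\mathcal S$, and take one of minimal degree. Then $\nabla P\ne0$ at some point of $\mathcal S$, and we work at this point.

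Since $\nabla\Lambda$ has open image, $P(\nabla\Lambda(\theta))=0$ is a nontrivial algebraic relation among the exponentials. So $\operatorname{trdeg}\mathbb C(e^\theta)\le d-1$. Further, $\theta=\lambda\nabla P(v)$ for a scalar function $\lambda$. Thus $\mathbb C(\theta,e^\theta)\subseteq\mathbb C(e^\theta)(\lambda)$ has transcendence degree at most $d$. This contradicts (14).

ii) Suppose that $\Lambda(\theta)=\lambda_0$ on $\mathcal S$. The relation $\sum_nb_ne^{\langle\theta,n\rangle}=e^{\lambda_0}$ again gives $\operatorname{trdeg}\mathbb C(e^\theta)\le d-1$. The equation $\langle\theta,v\rangle=\lambda_0$ is a nontrivial linear relation for $\theta$ over $\mathbb C(e^\theta)$. The total degree is therefore at most $2d-2$, which contradicts (14). ∎

It follows that the logarithmic term in (1) can never be dropped.

**Corollary 4.2.** Let $d\ge2$, and fix $\rho$, $\alpha$, $\varepsilon$ and two distance vectors that strictly prefer different labels. For all large $R$ there are pixels $j,j'$ with
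$$\|j\|_\rho=R+O(1),\qquad\|j'\|_\rho\ge\|j\|_\rho+c\log R,$$
such that the following holds. If $j,j'$ are the only known pixels and carry these vectors, then the origin settles on the label of the farther pixel $j'$.

*Proof.* By Theorem 4.1 ii), we can choose $v,v'\in\mathcal S$ such that the coefficient of $\log R$ in (13) is smaller at $v'$ than at $v$ by some amount $3c>0$. Take $j=\lfloor Rv\rfloor$ and $j'=\lfloor(R+2c\log R)v'\rfloor$. Then $T(j)-T(j')\to\infty$, and Theorem 2.4 applies. ∎

**Example 4.3.** For the uniform $3\times3$ window used in [4], we have $\Sigma=\frac23I$ and
$$\Lambda(\theta)=\log\Big(1+\tfrac19(1+2\cosh\theta_1)(1+2\cosh\theta_2)\Big).$$
Along the axes and diagonals, $\tau(x,0)$ reduces to a one-dimensional maximization. Fronts advance about $0.671$ pixels per iteration along an axis and about $0.714$ along a diagonal. The coefficients of $\log R$ in (13) are about $1.37$ and $1.52$, respectively.

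The default $\varepsilon=10^{-10}$ gives $\ell\approx3.1$, and $\varepsilon=10^{-323}$ gives only $\ell\approx6.6$. A kernel vote with a standard deviation of ten pixels needs $r_*\approx300$, that is, $\log(1/\varepsilon)$ of order $2^{300}$. Such a floor can be used if $\log W$ is stored in place of $W$.

## 5 Conclusions

For a fixed floor and widely spaced data, the multiplicative filter is a nearest neighbor classifier for the travel time (1). Lowering the floor turns it into a Euclidean nearest neighbor rule, then a kernel vote, and finally a global vote. These statements hold exactly for all sufficiently late iterates and do not presuppose convergence of the whole iteration.

Several points remain open:

i) the behavior of pixels at which competing travel times agree up to the stated tolerance and Theorem 2.6 does not apply;

ii) explicit constants, which would be needed when the gaps are only as large as the window, as in the experiments of [4];

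iii) nonlocal weights, and the scheme of [2], which feeds in the data at every step.
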